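\documentclass[11pt,a4paper]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=3cm]{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cop}{\mathcal{COP}}
\newcommand{\cp}{\mathcal{CP}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cR}{\mathcal{R}}
\DeclareMathOperator{\trace}{trace}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\cpr}{cpr}

\newcommand{\va}{\mathbf a}
\newcommand{\vb}{\mathbf b}
\newcommand{\vc}{\mathbf c}
\newcommand{\vd}{\mathbf d}
\newcommand{\ve}{\mathbf e}
\newcommand{\vp}{\mathbf p}
\newcommand{\vs}{\mathbf s}
\newcommand{\vu}{\mathbf u}
\newcommand{\vv}{\mathbf v}
\newcommand{\vw}{\mathbf w}
\newcommand{\vx}{\mathbf x}
\newcommand{\vy}{\mathbf y}
\newcommand{\vz}{\mathbf z}
\newcommand{\vo}{\mathbf 0}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]

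\title{An elementary proof of the DJL bound on the exceptional boundary of $\cp_6$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
For order $6$, the Drew--Johnson--Loewy conjecture predicts that the cp-rank never exceeds $9$. Shaked-Monderer proved this bound for completely positive matrices orthogonal to an exceptional extremal copositive matrix, by going through Hildebrand's list of $44$ possible patterns of minimal zeros. We give a short proof that uses no classification of copositive matrices of order $5$ or $6$ and no result on the cp-rank beyond order $4$. Its main step is a double count of minimal zeros.
\end{abstract}

\section{Introduction}

The \emph{completely positive} matrices of order $n$ are the sums $A=\sum_{i=1}^p\vb_i\vb_i^T$ with $\vb_i\in\R^n_+$. They form a cone $\cp_n$. The least possible $p$ is the \emph{cp-rank} $\cpr(A)$, and its largest value on $\cp_n$ is denoted by $p_n$.

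The DJL conjecture of Drew, Johnson and Loewy \cite{DJL} asserts that $p_n=\lfloor n^2/4\rfloor$ for $n\ge4$. It is true for $n=4$ \cite{MM} and $n=5$ \cite{LT,SBJS}, and false for all $n\ge7$ \cite{BSU1,BSU2}. In fact $p_n=n^2/2+O(n)$, by a recent preprint of Lavi \cite{Lavi}. As far as we know, the value of $p_6$ is undetermined.

By \cite{SBJS}, the search for $p_n$ can be confined to nonsingular matrices on the boundary of $\cp_n$, and this boundary is described by duality. A real symmetric matrix $M$ is \emph{copositive} if $\vx^TM\vx\ge0$ on $\R^n_+$. These matrices form the cone $\cop_n$, dual to $\cp_n$ for the inner product $\trace(AM)$. A copositive matrix is \emph{extremal} if it spans an extreme ray of $\cop_n$. It is \emph{SPN} if it is a positive semidefinite matrix plus a nonnegative one, and \emph{exceptional} otherwise. A nonsingular boundary matrix of $\cp_n$ without zero entries is orthogonal to an exceptional extremal matrix, so for $n=6$ it is covered by the following theorem.

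\begin{theorem}[Shaked-Monderer \cite{SM}]\label{thm:main}
If $M\in\cop_6$ is exceptional and extremal, then every $A\in\cp_6$ with $\trace(AM)=0$ has $\cpr(A)\le9$.
\end{theorem}

The proof in \cite{SM}, the only one known to us, examines the $44$ candidates for the family of minimal zero supports of $M$ enumerated by Hildebrand \cite{H14}. It also uses the classification of the extreme rays of $\cop_5$ \cite{H12}, the equality $p_5=6$, and the cp-ranks of wheels and outerplanar graphs \cite{SMgraph}. The later classification of the extreme rays of $\cop_6$ \cite{AHD} shortens the list of candidates, but is itself built on that list.

Our proof needs none of these results. In its main case, $M$ has at most nine minimal zeros by double counting, and its zeros are arranged along paths and cycles, so that $\cpr(A)$ is at most the number of minimal zeros. In the other cases $M$ has a zero diagonal entry or a $4\times4$ principal submatrix of rank one, and its zeros can be described directly. Apart from basic properties of zeros, we quote only three classical theorems: those of Maxfield--Minc and Diananda on matrices of order at most $4$, and the Frank--Wolfe theorem.

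We keep the framework of \cite{SM}, which originates in \cite{SBJS,SBBJS}: the vectors $\vb_i$ are expanded in minimal zeros, and a graph records which minimal zeros can occur together. Section 2 collects the tools, which are known or are variants of known facts. Section 3 contains the argument that replaces the classifications.

\section{Preliminaries}

\subsection{Notation and terminology}

We write $\ve_i$ for the standard basis vectors and $\supp\vx=\{i: x_i\ne0\}$. The principal submatrix of $M=(m_{ij})$ on an index set $\alpha$ is $M[\alpha]$, and $M(i)$ is obtained by deleting row and column $i$. If $M$ has unit diagonal, $G_{-1}(M)$ is the graph on $\{1,\dots,n\}$ whose edges are the pairs $ij$ with $m_{ij}=-1$. Subgraphs need not be induced, and $K_{r,s}$, with $r,s\ge1$, is the complete bipartite graph.

Theorem \ref{thm:main} is unaffected by permuting the indices, or by passing to $DMD$ and $D^{-1}AD^{-1}$ for a positive diagonal matrix $D$. So the positive diagonal entries of $M$ may be taken to be $1$.

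\subsection{Cp-decompositions and the cp-rank}

Let $\cR_p=\{A\in\cp_n:\cpr(A)\le p\}$, so that $\cR_p+\cR_q\subseteq\cR_{p+q}$. For $\vv_1,\dots,\vv_k\in\R^n_+$, some of which may be $\vo$, put
\[\cC(\vv_1,\dots,\vv_k)=\{VXV^T: X\in\cp_k\},\qquad V=(\vv_1|\dots|\vv_k).\]
This is the set of sums of matrices $\vb\vb^T$ with $\vb$ a nonnegative combination of the $\vv_i$. It is closed under addition and grows when vectors are added to the list.

\begin{proposition}[\cite{MM}, see also \cite{BS}]\label{pro:MM}
For $k\le4$, every nonnegative positive semidefinite $k\times k$ matrix is completely positive, of cp-rank at most $k$. Hence $\cC(\vv_1,\dots,\vv_k)\subseteq\cR_k$ for $k\le4$.
\end{proposition}

Part (b) of the next lemma will do the work of the results of \cite{SMgraph}. Part (c) is a form of the bound for paths and cycles in \cite{DJL}.

\begin{lemma}\label{lem:glue}
The following hold for arbitrary nonnegative vectors.
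\begin{itemize}
\item[\rm(a)] $\cC(\va,\vb)\subseteq\cR_1+\cC(\vb)$.
\item[\rm(b)] $\cC(\va,\vb,\vc)+\cC(\vb,\vc,\vd)\subseteq\cR_3+\cC(\vc,\vd)$.
\item[\rm(c)] $\sum_{i=1}^k\cC(\vv_i,\vv_{\pi(i)})\subseteq\cR_k$ for every permutation $\pi$ of $\{1,\dots,k\}$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $X$ be completely positive with $i$th column $\vx$. Subtracting $\vx\vx^T/x_{ii}$ (or nothing, if $x_{ii}=0$) leaves a positive semidefinite matrix whose $i$th row is zero. For order $2$ this proves (a).

For order $3$ the remainder is nonnegative for at least one of $i=1,2$. Otherwise $x_{11}x_{23}<x_{12}x_{13}$ and $x_{22}x_{13}<x_{12}x_{23}$, which give $x_{11}x_{22}<x_{12}^2$. Together with (a), this shows that $\cC(\va,\vb,\vc)\subseteq\cR_2+\cC(\vc)$. It also shows that a matrix in $\cC(\vb,\vc,\vd)$ lies in $\cR_1+\cC(\vc,\vd)$ or in $\cR_1+\cC(\vb,\vc)$. So the left side of (b) is contained in
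\[\cR_1+\cC(\va,\vb,\vc)+\cC(\vc,\vd)\subseteq\cR_3+\cC(\vc,\vd).\]

In (c), let the $i$th summand be given by $X_i=\left(\begin{smallmatrix}s_i&r_i\\ r_i&t_i\end{smallmatrix}\right)\in\cp_2$. The sum depends only on the numbers $r_i$ and $t_i+s_{\pi(i)}$. Keeping these fixed, choose the $X_i\in\cp_2$ to maximize $\sum s_i$, as compactness allows. If some $X_i$ were nonsingular, we could move a small amount from $t_i$ to $s_{\pi(i)}$. So every $X_i$ has rank at most one.
\end{proof}

\subsection{Copositive matrices and their zeros}

\begin{proposition}[\cite{Dia}]\label{pro:Dia}
Copositive matrices of order at most $4$ are SPN.
\end{proposition}

The \emph{zeros} of $M\in\cop_n$ are the vectors $\vu\in\R^n_+\setminus\{\vo\}$ with $\vu^TM\vu=0$, and their supports are the \emph{zero supports}. Those minimal under inclusion are the \emph{minimal supports}, and the corresponding zeros are the \emph{minimal zeros}. The following basic properties are Lemmas 2.3, 2.4, 2.6, 3.5 and Corollaries 3.4, 3.8, 3.12 of \cite{H14}.

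\begin{proposition}\label{pro:zeros}
Let $M\in\cop_n$, and let $\vw$ be a zero of $M$ with support $\sigma$.
\begin{itemize}
\item[\rm(a)] $M[\sigma]$ is positive semidefinite, $M\vw$ is nonnegative and vanishes on $\sigma$, and $\vw$ is a sum of minimal zeros.
\item[\rm(b)] If $\sigma$ is minimal, it determines $\vw$ up to a scalar, and all proper principal submatrices of $M[\sigma]$ are positive definite.
\item[\rm(c)] If $\sigma$ is minimal and $i\notin\sigma$, then $\sigma\cup\{i\}$ contains at most two minimal supports.
\end{itemize}
\end{proposition}

Since our count rests on (c), we recall why it holds. Let $\vu,\vv$ be minimal zeros supported in $\sigma\cup\{i\}$ with $u_i=v_i=1$. Then $\vu-\vv$ is supported in $\sigma$ and $(\vu-\vv)^TM(\vu-\vv)=-2\vu^TM\vv\le0$. So $\vu-\vv=t\vw$ by (a) and (b), and $t=0$ because neither support contains $\sigma$.

We fix one minimal zero for each minimal support. Two zeros $\vu,\vv$ are \emph{compatible} if $\vu^TM\vv=0$. Equivalently, $\vu+\vv$ is a zero, or again $M\vu$ vanishes on $\supp\vv$. Since $\vu^TM\vv\ge0$ for any two zeros, (a) gives:
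\begin{equation}\label{eq:clique}
\text{every zero is a positive combination of pairwise compatible minimal zeros.}
\end{equation}
The compatibility graph on the minimal zeros is the graph $\mathcal G_{\mathcal V}(M)$ of \cite{SM}; it is studied in general in \cite{KT}.

If $M$ has unit diagonal, no zero support is a singleton, and those of size $2$ are the edges $ij$ of $G_{-1}(M)$, with zeros $\ve_i+\ve_j$. This graph has no triangle $ijk$, as the quadratic form would be negative at $\ve_i+\ve_j+\ve_k$.

The next lemma is the usual completion of squares.

\begin{lemma}\label{lem:schur}
Let $M\in\cop_n$, and let $M\vw=\vo$ for some $\vw\in\R^n_+$ with $w_1,w_2>0$. Then $M=P+(0\oplus C)$ with $P$ positive semidefinite and $C\in\cop_{n-2}$.
\end{lemma}

\begin{proof}
The quadratic form $q$ of $M$ is invariant under translation by $\vw$, so it is nonnegative on $\R^2\times\R^{n-2}_+$. Write $q(\vx,\vy)=\vx^TQ\vx+2\vx^TR\vy+\vy^TS\vy$ with $\vx\in\R^2$. Each $q(\cdot,\ve_j)$ is bounded below, so $Q$ is positive semidefinite and $R=QZ$ for some $Z$. Hence $q(\vx,\vy)=(\vx+Z\vy)^TQ(\vx+Z\vy)+\vy^TC\vy$ with $C=S-Z^TQZ$. Taking $\vx=-Z\vy$ shows that $C$ is copositive.
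\end{proof}

All that we need about exceptional extremal matrices is in the following lemma. For (a) and (b) compare \cite[Lemma 3.1]{SBBJS} and \cite[Lemma 4.12]{DDGH}; the truncation used in (c) goes back to \cite{HP}.

\begin{lemma}\label{lem:ext}
Let $M\in\cop_n$ be exceptional and extremal.
\begin{itemize}
\item[\rm(a)] If $m_{nn}=0$, then $M=M(n)\oplus0$, and $M(n)$ is exceptional and extremal.
\item[\rm(b)] No $M(i)$ is positive semidefinite. So zero supports have at most $n-2$ elements.
\item[\rm(c)] If $M$ has unit diagonal and $\alpha$ is the vertex set of a $K_{r,s}$ in $G_{-1}(M)$, then $M[\alpha]=\vs\vs^T$ for a vector $\vs$ with entries $\pm1$. In particular $r+s\le n-2$.
\item[\rm(d)] If $M$ has unit diagonal and $n=6$, then $M\vw\ne\vo$ for every zero $\vw$.
\end{itemize}
\end{lemma}

\begin{proof}
By hypothesis, $M-N$ is not copositive for any symmetric nonnegative $N\ne0$.

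(a) The last column of $M$ is nonnegative because $\ve_n$ is a zero. So $N=M-(M(n)\oplus0)$ vanishes, and both properties pass to $M(n)$.

(b) Suppose $M(n)$ is positive semidefinite. A quadratic function that is bounded below on a nonempty polyhedron attains its minimum there \cite{FW}. Let $\vu$ minimize $\vx^TM\vx$ subject to $\vx\ge\vo$ and $x_n=1$, and put $\vy=M\vu$. Then $y_i\ge0$ and $u_iy_i=0$ for $i<n$, so $y_n=\vu^TM\vu\ge0$. Let $N\ge0$ have last row and column $\vy$ and zeros elsewhere. Then $(M-N)\vu=\vo$, so the form of $M-N$ at any $\vx\in\R^n$ equals the form of $M(n)$ at $\vx-x_n\vu$. Thus $M-N$ is positive semidefinite and $M$ is SPN, a contradiction.

(c) Suppose $m_{ij}>1$, and lower $m_{ij}$ and $m_{ji}$ to $1$. The new form is affine on each segment of $\R^n_+$ parallel to $\ve_i-\ve_j$. At the ends of a maximal such segment $x_ix_j=0$, so there it agrees with the old form. The new matrix is therefore copositive, which is impossible. Thus all $m_{ij}\le1$. If $ik$ and $kj$ are edges, then $0\le(M(\ve_i+\ve_k))_j=m_{ij}-1$, so $m_{ij}=1$. This gives $M[\alpha]=\vs\vs^T$, and (b) bounds $|\alpha|$.

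(d) A zero has at least two positive entries. If $M\vw=\vo$, then $M$ is SPN by Lemma \ref{lem:schur} and Proposition \ref{pro:Dia}.
\end{proof}

\section{Proof of the main result}

We begin with the count. A minimal support of size $3$ will be called a \emph{triple}.

\begin{lemma}\label{lem:count}
Let $M\in\cop_n$ have unit diagonal, and let $G_{-1}(M)$ have no $4$-cycle.
\begin{itemize}
\item[\rm(a)] Every set of five indices contains at most five minimal supports.
\item[\rm(b)] If $n=6$ and all minimal supports have size at most $4$, there are at most nine of them.
\end{itemize}
\end{lemma}

\begin{proof}
(a) If the $5$-set contains a minimal support of size at least $4$, it contains at most two minimal supports, by Proposition \ref{pro:zeros}(c). Otherwise give each edge weight $1/3$ and each triple weight $1/2$. An edge lies in three of the five $4$-subsets and a triple in two, so the weights of these subsets add up to the number of minimal supports. A $4$-set containing a triple contains at most two minimal supports, again by Proposition \ref{pro:zeros}(c). Any other $4$-set contains only edges, at most three since they form no cycle. So each $4$-set has weight at most $1$.

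(b) Now give a minimal support of size $s$ the weight $1/(6-s)$, so that the weights of the six $5$-sets add up to the number of minimal supports. A $5$-set containing a minimal support of size $4$ has weight at most $1$. Any other has weight at most $5/3$, by (a). So there are at most ten minimal supports.

Suppose there are ten. Then all are triples and every $5$-set contains five of them. By equality in the proof of (a), every $4$-set contains two. By inclusion and exclusion, every pair of indices lies in $10-5-5+2=2$ triples.

Relabel so that $m_{12}$ is a largest off-diagonal entry and $\{1,2,3\}$, $\{1,2,4\}$ are triples. By Proposition \ref{pro:zeros}(a),(b), their principal submatrices are positive semidefinite of rank $2$. They are thus the Gram matrices of unit vectors $\vp_1,\vp_2,\vp_3$ and $\vp_1,\vp_2,\vp_4$ in the plane, with $\vp_1,\vp_2$ independent. The two zeros are positive linear dependences among these vectors, so $-\vp_3$ and $-\vp_4$ lie strictly inside the angle spanned by $\vp_1$ and $\vp_2$. Hence $\vp_3^T\vp_4>\vp_1^T\vp_2=m_{12}$. For the zero $\vu$ with support $\{1,2,3\}$,
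\[0\le(M\vu)_4=(u_1\vp_1+u_2\vp_2)^T\vp_4+u_3m_{34}=u_3(m_{34}-\vp_3^T\vp_4).\]
So $m_{34}>m_{12}$, a contradiction.
\end{proof}

The system of ten triples excluded here is the six-point design familiar from \cite{FF}. Describing triples by plane angles is standard, see \cite{H12,DDGH}, and an identity like the last one appears in \cite[Lemma 3.3]{Lavi}.

\begin{lemma}\label{lem:degree}
Let $M\in\cop_6$ be exceptional and extremal, with unit diagonal. Suppose that $G_{-1}(M)$ contains neither $K_{1,3}$ nor a $4$-cycle. Then no zero support contains three minimal supports, and each minimal zero is compatible with at most two others.
\end{lemma}

\begin{proof}
Suppose a zero support $\alpha$ contains three minimal supports. Since $|\alpha|\le4$, Proposition \ref{pro:zeros}(c) shows that $|\alpha|=4$ and that all three are edges. They form neither a triangle nor $K_{1,3}$, so they form a path $ijkl$. Then $M[\alpha]$ is the Gram matrix of unit vectors with $\vp_i=-\vp_j=\vp_k=-\vp_l$, and the edge $il$ closes a $4$-cycle. This proves the first assertion.

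Now let a minimal zero $\vw$ with support $\sigma$ be compatible with three others, $\vu_1,\vu_2,\vu_3$, and put $\tau_i=\supp\vu_i\setminus\sigma$. Each $\sigma\cup\tau_i$ is a zero support, so by the first assertion no $\tau_i$ contains another. All three lie in $\beta\setminus\sigma$, where $\beta=\{j:(M\vw)_j=0\}\supseteq\sigma$, and $|\beta|\le5$ by Lemma \ref{lem:ext}(d). Three incomparable sets need at least three points. So we may take $\sigma=\{1,2\}$ and $\beta=\{1,\dots,5\}$, and the $\tau_i$ are either the three singletons or the three pairs in $\{3,4,5\}$.

If they are singletons, each of $3,4,5$ is adjacent in $G_{-1}(M)$ to an end of the edge $12$, which produces a $K_{1,3}$.

If they are pairs, write $M[\beta]=P+(0\oplus C)$ as in Lemma \ref{lem:schur}. The $\vu_i$ restrict to zeros of $C$, so every pair $\{j,k\}\subset\{3,4,5\}$ is a zero support of $C$. By Proposition \ref{pro:zeros}(a), $c_{jk}=-\sqrt{c_{jj}c_{kk}}$, with $c_{jj},c_{kk}$ both zero or both positive. Thus either $C=0$, contrary to Lemma \ref{lem:ext}(b), or $C$ scales to a copositive matrix with unit diagonal whose graph $G_{-1}$ is a triangle, which is also impossible.
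\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Write $A=\sum\vb_i\vb_i^T$ with nonzero $\vb_i\in\R^6_+$. The nonnegative numbers $\vb_i^TM\vb_i$ add up to $\trace(AM)=0$, so every $\vb_i$ is a zero of $M$. In Cases 1--3 the diagonal of $M$ is positive. We scale it to be a unit diagonal and put $G=G_{-1}(M)$.

\medskip
\noindent{\bf Case 1: $G$ contains neither $K_{1,3}$ nor a $4$-cycle.}
By Lemmas \ref{lem:ext}(b) and \ref{lem:count}(b), the minimal zeros are $\vw_1,\dots,\vw_k$ with $k\le9$. By Lemma \ref{lem:degree} their compatibility graph is a disjoint union of paths and cycles. So there is a permutation $\pi$ such that every compatible pair has the form $\{\vw_i,\vw_{\pi(i)}\}$. By the same lemma, each combination in \eqref{eq:clique} has at most two terms. Hence $A\in\sum_i\cC(\vw_i,\vw_{\pi(i)})\subseteq\cR_9$, by Lemma \ref{lem:glue}(c).

\medskip
In the next two cases $G$ contains $K_{2,2}$ or $K_{1,3}$ on $\alpha=\{1,2,3,4\}$, so $M[\alpha]=\vs\vs^T$ by Lemma \ref{lem:ext}(c). This has two consequences.
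\begin{itemize}
\item[(i)] A minimal support is an edge inside $\alpha$ or has at most one element in $\alpha$. This follows from Proposition \ref{pro:zeros}(b), since all $2\times2$ submatrices of $M[\alpha]$ are singular.
\item[(ii)] A zero $\vw$ supported in $\alpha$ is compatible with no zero whose support contains $\{5,6\}$. Indeed, $M\vw$ vanishes on $\alpha$, but $M\vw\ne\vo$ by Lemma \ref{lem:ext}(d).
\end{itemize}

\noindent{\bf Case 2: $G$ contains a $4$-cycle on $\alpha$, but no $K_{1,3}$.}
No edge leaves $\alpha$. By (i), the minimal supports are the four edges of the cycle and at most four sets containing $\{5,6\}$. By (ii), no zero of the first kind is compatible with one of the second. So $\cpr(A)\le4+4$, by \eqref{eq:clique} and Proposition \ref{pro:MM}.

\medskip
\noindent{\bf Case 3: $G$ contains $K_{1,3}$, with edges $12$, $13$, $14$.}
Let $j,k$ denote distinct elements of $\{2,3,4\}$, and put $\va_j=\ve_1+\ve_j$. By Lemma \ref{lem:ext}(c), $G$ contains no $K_{1,4}$, so $15$ and $16$ are not edges. Nor can both $j5$ and $j6$ be edges: the same lemma would give $m_{15}=m_{16}=1$, and so $M\va_j=\vo$. By (i), the minimal zeros other than $\va_2,\va_3,\va_4$ are therefore
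\begin{itemize}
\item for each $j$, at most one zero $\vy_j$ with support $\{j,5\}$, $\{j,6\}$ or $\{j,5,6\}$, which we scale to have $j$th entry $1$;
\item at most one zero $\vz$ with support $\{5,6\}$ or $\{1,5,6\}$.
\end{itemize}
Call $j$ and $k$ \emph{twins} if $\vy_j$ and $\vy_k$ exist and $\vy_j-\ve_j=\vy_k-\ve_k$. We claim that
\begin{equation}\label{eq:twins}
\text{if $\vy_j$ is compatible with $\va_k$ or with $\vy_k$, then $j$ and $k$ are twins.}
\end{equation}
Let $\beta$ be the union of the two supports. The matrix $M[\beta]$ is positive semidefinite and $m_{jk}=1$, so its rows $j$ and $k$ are equal. Replacing $j$ by $k$ in $\supp\vy_j$ thus leaves the principal submatrix unchanged. So $\vy_j-\ve_j+\ve_k$ is a minimal zero, and it can only be $\vy_k$.

The three indices are not all twins of each other. If they were, and the supports of the $\vy_j$ were edges, $G$ would contain $K_{2,3}$, contrary to Lemma \ref{lem:ext}(c). If the supports were triples, then $-2\vy_j^TM\vy_k=(\ve_j-\ve_k)^TM(\ve_j-\ve_k)=0$ would make $\vy_2+\vy_3+\vy_4$ a zero with support of size $5$, contrary to Lemma \ref{lem:ext}(b). By transitivity some index, say $2$, has no twin.

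By \eqref{eq:twins} and (ii), every set of pairwise compatible minimal zeros now lies in one of
\[\{\va_2,\vy_2\},\quad\{\vy_2,\vz\},\quad\{\va_2,\va_3,\va_4\},\quad\{\va_3,\va_4,\vy_3,\vy_4\},\quad\{\vy_3,\vy_4,\vz\},\]
where from now on a missing vector is read as $\vo$. We split the fourth set as is done for Set 36 in \cite{SM}. If a combination in \eqref{eq:clique} involves both $\va_3$ and $\vy_4$, then $3$ and $4$ are twins, and the relation $\va_3+\vy_4=\va_4+\vy_3$ lets us remove one of $\va_3,\vy_4$ from it. Therefore
\[A\in\underbrace{\cC(\va_2,\vy_2)+\cC(\vy_2,\vz)}_{\subseteq\ \cR_2+\cC(\vz)}
+\underbrace{\cC(\va_2,\va_3,\va_4)+\cC(\va_3,\va_4,\vy_3)}_{\subseteq\ \cR_3+\cC(\va_4,\vy_3)}
+\ \cC(\va_4,\vy_3,\vy_4,\vz),\]
where the inclusions come from Lemma \ref{lem:glue}(a),(b). The last cone absorbs $\cC(\vz)$ and $\cC(\va_4,\vy_3)$, and it lies in $\cR_4$. So $\cpr(A)\le2+3+4$.

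\medskip
\noindent{\bf Case 4: $M$ has a zero diagonal entry.}
By Lemma \ref{lem:ext}(a) we may take $M=H\oplus0$, with $H\in\cop_5$ exceptional and extremal. The same lemma and Proposition \ref{pro:Dia} show that the diagonal of $H$ is positive, and we scale it to be a unit diagonal. The graph $G_{-1}(H)$ has no triangle and, by Lemma \ref{lem:ext}(c), no $K_{1,3}$ or $4$-cycle. So it is a $5$-cycle or a disjoint union of paths, and $H$ has at most five minimal zeros by Lemma \ref{lem:count}(a).

Zero supports of $H$ have at most three elements, so the supports of two compatible minimal zeros are edges with a common vertex. The compatibility graph of $H$ is thus also a $5$-cycle or a disjoint union of paths. List the minimal zeros of $H$ as $\vw_1,\dots,\vw_5$, padding with $\vo$ if necessary, so that compatible ones are consecutive modulo $5$. Regarding them as vectors in $\R^6$, we get from \eqref{eq:clique} that
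\[A\in\cC_1+\dots+\cC_5,\qquad\cC_i=\cC(\vw_i,\vw_{i+1},\ve_6),\quad\vw_6=\vw_1.\]
By Lemma \ref{lem:glue}(b), $\cC_1+\cC_2\subseteq\cR_3+\cC(\ve_6,\vw_3)$ and $\cC_5+\cC_4\subseteq\cR_3+\cC(\ve_6,\vw_4)$. Both remainders are absorbed by $\cC_3\subseteq\cR_3$. So $\cpr(A)\le3+3+3$.
\end{proof}

\end{document}
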